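# The Price of Reusing Samples in Robust Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust gradient descent draws a fresh batch of samples in every iteration, and it has been suggested that this is only an artifact of its analysis. We determine how many batches are needed. Suppose each of $K$ batches estimates the gradient of a $\tau_\ell$-strongly convex risk on $\mathbb R^p$ to accuracy $\beta$ at any fixed point. We show that the minimax parameter error is $p^{1/(2K)}\beta/\tau_\ell$, up to logarithmic factors, for $K\lesssim\log p$. The lower bound allows unlimited computation. It holds for quadratic risks of condition number $O(\log^2p)$, with smooth losses and sub-Gaussian gradients. The matching upper bound needs only finite variances. It gives rates under heavy tails and Huber contamination that depend at most logarithmically on both the dimension and the condition number.

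## 1 Introduction

Prasad, Suggala, Balakrishnan and Ravikumar [1] reduce robust estimation to robust mean estimation. They minimize a strongly convex risk by projected gradient descent, replacing each gradient with a robust estimate. Their general theorem asks only that this estimate be accurate at each *fixed* point. If the accuracy is $\beta$, the iterates reach an error of order $\beta/\tau_\ell$, with no further dependence on the dimension.

To obtain this, they split the sample into one batch per iteration, so the number of batches grows linearly with the condition number. They expect that uniform arguments can remove the splitting [1, Section 3]. We show that in this generality it cannot be removed, and we find how far it can be reduced.

1. **A lower bound.** With $K$ batches, every method can be forced to have error $p^{1/(2K)}\beta/\tau_\ell$, up to logarithms. Using a single batch therefore loses a factor $\sqrt p$, as much as a union bound over a net. Two batches lose $p^{1/4}$, three lose $p^{1/6}$, and so on.

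2. **A matching estimator.** This exponent is attained for every $K$, with no dependence on smoothness. Consequently $\Theta(\log p/\log\log p)$ batches are necessary and sufficient to come within a polylogarithmic factor of $\beta/\tau_\ell$.

3. **Statistical consequences.** We obtain nearly dimension-free rates for heavy-tailed and contaminated data from a logarithmic number of batches. We also show that the heavy-tailed regression algorithm of [1] can diverge when it is run without splitting.

### 1.1 Related Work

When only the population risk is convex, there are two standard approaches. The first uses fresh samples in each step. Acceleration then reduces the number of steps to about the square root of the condition number [2]. The second controls the gradient estimator on a net [3, 4, 5], which introduces the ambient dimension. Gao et al. [5] obtain the optimal rate in this way when only the operator norm of the gradient covariance is bounded. Zhou et al. [6] combine reuse and splitting for sparse regression.

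Foster et al. [7] obtain sample complexities logarithmic in the condition number when every loss is convex, and they ask whether that assumption can be dropped. For parameter error, our results show that dropping it introduces an unavoidable dependence on $\log p$.

The closest negative results concern restricted procedures: empirical risk minimization [8], its regularized versions and gradient descent [9], and full-batch methods with few iterations [10]. Our lower bound covers all estimators and identifies the exact power of the dimension.

The lower bound uses Nesterov's chain quadratic [11] and standard Gaussian embedding arguments [12]. The upper bound uses the regret analysis of Bayesian mixtures [13], applied to a process resembling Eldan's stochastic localization [14]. We also borrow two ideas from generalization theory: comparing noisy iterations in relative entropy [15], and learning a sequence of priors from successive batches [16].

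### 1.2 Outline

Section 2 gives the setup, and Section 3 gives the regression example. Sections 4 and 5 state the lower and upper bounds. Section 6 derives consequences, and Section 7 discusses open questions. All proofs are in the Appendix.

## 2 Background and Problem Setup

### 2.1 Risk Minimization

Let $\Theta\subseteq\mathbb R^p$ be closed and convex, and let $\mathcal L(\theta;z)$ be a differentiable loss. The risk $\mathcal R(\theta)=\mathbb E_{z\sim P}\mathcal L(\theta;z)$ is $\tau_\ell$-strongly convex, and $\theta^*$ is its minimizer over $\Theta$. We write $\tau_u$ for its smoothness constant. As in [1], individual losses need not be convex.

Vector norms are Euclidean, matrix norms are operator norms, and $c,C$ are positive universal constants. For a scalar random variable, $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. Convexity of the exponential gives, without any independence,

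$$\Big\|\big(\textstyle\sum_iX_i^2\big)^{1/2}\Big\|_{\psi_2}^2\le\sum_i\|X_i\|_{\psi_2}^2.\tag{1}$$

### 2.2 Gradient Estimators and Batches

A gradient estimator maps a batch $\mathcal Z$ of $\tilde n$ samples to a vector field $g(\cdot;\mathcal Z)$, jointly measurably. Our upper bound assumes that, for each fixed $\theta\in\Theta$,

$$\mathbb E\|g(\theta;\mathcal Z)-\nabla\mathcal R(\theta)\|^2\le\alpha^2\|\theta-\theta^*\|^2+\beta^2.\tag{2}$$

Our lower bound holds under the stronger condition

$$\big\|\,\|g(\theta;\mathcal Z)-\nabla\mathcal R(\theta)\|\,\big\|_{\psi_2}\le\beta.\tag{3}$$

Condition (3) implies (2) with $\alpha=0$. It also bounds the error by $\beta\sqrt{\log(2/\delta)}$ with probability $1-\delta$. This is the form of the median-of-means guarantee in [1], where $\beta\asymp\sqrt{\operatorname{tr}\Sigma_\theta/\tilde n}$ and $\Sigma_\theta$ is the covariance of $\nabla\mathcal L(\theta;z)$.

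A **$K$-batch method** is any randomized function of the fields $g(\cdot;\mathcal Z_1),\dots,g(\cdot;\mathcal Z_K)$ computed from independent batches. It may evaluate each field everywhere.

## 3 Robust Gradient Descent without Sample Splitting

We start with the heavy-tailed algorithm of [1]. Its gradient estimator divides a batch into $b$ blocks and returns the geometric median of the block means. For isotropic linear regression with bounded fourth moments, [1] proves linear convergence with step size $1$, once each fresh batch has $Cpb$ samples.

**Proposition 1.** *Fix $b\ge3$ and $1<q<2$, and let $n=b\lceil p^q\rceil$. There is a noiseless linear model with isotropic covariates, satisfying $\mathbb E\langle x,v\rangle^4\le6$ for unit $v$, with the following property. Run the algorithm on $\Theta=\mathbb R^p$ from any fixed $\theta^0\ne\theta^*$, using the same $b$ blocks in every iteration. Then $\|\theta^t-\theta^*\|\to\infty$ with probability tending to one as $p\to\infty$.*

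The iterates align with the few large covariates in every block, so the median no longer protects them. This example concerns one algorithm and one step size. The next result applies to all methods.

## 4 A Lower Bound for General Risk Minimization

**Theorem 1.** *Let $p\ge C$ and $1\le K\le\frac12\log_2p$, and let $\Theta$ be the unit ball. There are a number $\beta\ge p^{-1/2}$, a loss, and a finite family of distributions such that:*

- *every risk is quadratic, with $\tau_\ell=1$ and $\tau_u\le C\log^2p$;*
- *every loss $\mathcal L(\cdot;z)$ has a $C\log^3p$-Lipschitz gradient;*
- *the single-sample gradient $g(\theta;z)=\nabla\mathcal L(\theta;z)$ satisfies (3).*

*For every estimator $\widehat\theta$ based on $K$ independent samples, some distribution in the family gives, with probability at least $2/5$,*

$$\|\widehat\theta-\theta^*\|\ge\frac{c\,p^{1/(2K)}}{\log^5p}\cdot\frac{\beta}{\tau_\ell}.$$

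Rescaling the parameter and the loss gives any values of $\beta$ and $\tau_\ell$. On these same instances, the algorithm of [1] with $O(\log^3p)$ fresh batches has error $O(\beta\sqrt{\log\log p}/\tau_\ell)$.

The theorem bounds $K$-batch methods for every batch size $\tilde n$. Add to each loss the first coordinate of $\theta$, multiplied by $\beta\sqrt{\tilde n}$ and an independent random sign. Let $g$ return the first sample's gradient with this term removed. Then $\tilde n\beta^2\le\operatorname{tr}\Sigma_\theta\le2\tilde n\beta^2$, so $g$ has the median-of-means guarantee, and Theorem 1 applies to its output. No argument based only on that guarantee can avoid the factor $p^{1/(2K)}$.

**The construction.** The unknown is a tensor $w\in(\mathbb R^s)^{\otimes K}$, with $s\approx p^{1/K}$. A sample reveals its restriction to a random hyperplane $a^\perp$. This hides only about a $K/s$ fraction of the squared norm of any fixed tensor. Nevertheless, any $K$ samples all miss the direction $a_1\otimes\cdots\otimes a_K$.

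The risk chains together $O(\log p)$ encodings of $w$, each twice as sensitive as the last. Its gradient at a point needs $w$ only at a slightly finer resolution than the point already contains, and one sample supplies that refinement. Its minimizer needs $w$ at the finest resolution.

## 5 A Matching Estimator

Assume that $\Theta$ has diameter at most $D$ and that $\|\nabla\mathcal R\|\le G$ on $\Theta$. Define

$$\bar p=50\,p\log\big(e+\tau_\ell GD/\beta^2\big),\qquad M=\bar p^{1/K}.$$

The method maintains a distribution on $\Theta$, and each batch is used to improve it. We state it for $\tau_\ell=1$, which is achieved by rescaling the loss.

**Algorithm 1.** Let $\pi_0$ be uniform on $\Theta$ within its affine hull. For $k=1,\dots,K$, set

$$\pi_k=\mathsf U\big(\pi_{k-1},\,g(\cdot;\mathcal Z_k),\,H_k\big),\qquad H_k=\frac{M^{K-k}}{50\beta^2}.$$

Return $\widehat\theta\sim\pi_K$. The update $\mathsf U(\pi,h,H)$ is defined as follows.

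1. Choose a positive integer $J\ge HG^2D^2/\beta^2$. Put $\varsigma^2=J/H$ and $\mu_1=\pi$.
2. For $j=1,\dots,J$, let $\theta^j$ be the mean of $\mu_j$. Draw $Y_j\sim\mathcal N(\theta^j-h(\theta^j),\varsigma^2I)$ and set $\mu_{j+1}(d\vartheta)\propto e^{-\|Y_j-\vartheta\|^2/(2\varsigma^2)}\mu_j(d\vartheta)$.
3. Return the law of a uniformly chosen iterate, with $\pi$ and $h$ held fixed.

**Theorem 2.** *Suppose (2) holds with $\beta>0$ and $\alpha\le\tau_\ell/\sqrt{6KM}$. With probability at least $4/5$, Algorithm 1 satisfies*

$$\|\widehat\theta-\theta^*\|\le8\sqrt K\;\bar p^{\,1/(2K)}\,\frac{\beta}{\tau_\ell}.$$

The early updates may overfit badly. The proof shows only that $\pi_k$ is within relative entropy $M^{K-k}/50$, on average, of a distribution with small excess risk. Each batch divides this bound by $M$, and after the last batch the two distributions are close.

On the instances of Theorem 1 we have $\bar p\le Cp\log p$. The two theorems therefore agree up to a factor $O(\log^6p)$.

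## 6 Consequences for Heavy-Tailed and $\epsilon$-Contaminated Estimation

Keep the assumptions on $\Theta$ and $G$. Suppose $\operatorname{tr}\Sigma_\theta\le\sigma^2$ and $\|\Sigma_\theta\|\le\nu^2$ on $\Theta$, and put

$$K_0=\Big\lceil\log\big(50p\log(e+n\tau_\ell GD/\sigma^2)\big)\Big\rceil.$$

**Corollary 1 (Heavy tails).** *Given $n\ge K_0$ samples from $P$, there is an estimator that satisfies, with probability at least $4/5$,*

$$\|\widehat\theta-\theta^*\|\le\frac{19K_0\,\sigma}{\tau_\ell\sqrt n}.$$

**Corollary 2 (Huber contamination).** *Let $\ell_0=\log(2+nG^2/\nu^2)$ and $\epsilon\le c$. Given $n\ge CK_0\ell_0$ samples from $(1-\epsilon)P+\epsilon Q$, with $Q$ arbitrary, there is an estimator that satisfies, with probability at least $4/5$,*

$$\|\widehat\theta-\theta^*\|\le\frac C{\tau_\ell}\Bigg(\nu\sqrt{\epsilon K_0}+K_0\sqrt{\frac{\sigma^2+\nu^2\ell_0}{n}}\Bigg).$$

Neither corollary needs a sample size polynomial in the condition number. Both avoid the term $\nu\sqrt{p/n}$ produced by net arguments. By Theorem 1, the $\log p$ in the requirement $n\ge K_0$ cannot be reduced by more than a factor of order $\log\log p$.

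## 7 Discussion

For general risk minimization, the number of batches in [1] can be made logarithmic in the dimension, and essentially no smaller. Three questions remain.

First, Algorithm 1 manipulates entire distributions, and we do not know a polynomial-time method with the same guarantee. Second, for large batches Theorem 1 concerns what follows from the guarantee of a gradient estimator. Particular estimators in particular models may allow more reuse, although Proposition 1 shows that this is not automatic. Third, our bounds do not determine the logarithmic factors. In particular, we do not know whether the factor $K_0$ in the error of Corollary 1 is needed when $n$ is large.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Let $s\ge2$ be an integer, chosen at the end. Put

$$m=s^K,\qquad\gamma=\sqrt{K/s},\qquad L=1+\lceil\log_2(10m^2)\rceil.$$

Identify $\mathbb R^m$ with $(\mathbb R^s)^{\otimes K}$, and let $\mathcal W=\{1,\dots,10m\}^m$. For $a\in\{\pm1\}^s$, define

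$$E_a=\ker\,(I-aa^\top/s)^{\otimes K},\qquad\mathcal C(w,a)=\mathcal W\cap(w+E_a).$$

Below, $a$ is uniform on $\{\pm1\}^s$. We use three facts.

1. For any $a_1,\dots,a_K$, the tensor $a_1\otimes\cdots\otimes a_K$ belongs to every $E_{a_k}$.
2. Let $P_{a,k}$ apply $aa^\top/s$ to the $k$th tensor factor. These projections commute, so the projection onto $E_a$ is at most $\sum_kP_{a,k}$.
3. Taking traces gives $\dim E_a\le\gamma^2m$. Some set of $\dim E_a$ coordinates determines a point of $w+E_a$, so $|\mathcal C(w,a)|\le(10m)^{\gamma^2m}$.

For distinct $w,w'\in\mathcal W$ and $1\le t\le L$, let

$$r_t=r_t(w,w')=\big(1-\exp(-4^{t-L}\|w-w'\|^2)\big)^{1/2}.$$

Since $1\le\|w-w'\|\le10m^{3/2}$,

$$r_t\le r_{t+1}\le2r_t,\qquad r_1\le\gamma,\qquad r_L^2>1/2.\tag{4}$$

### A.2 Encoding the tensor

**Lemma 1.** *For some $d\le Cm\log m$, there are unit vectors $v_t(w)\in\mathbb R^d$ such that, for all $t$ and $w\ne w'$,*

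$$\|v_t(w)-v_t(w')\|\le4r_t,\qquad1-\langle v_t(w),v_t(w')\rangle^2\ge r_t^2/2.\tag{5}$$

*Moreover, for all $t$, $w$ and $u\perp v_t(w)$,*

$$\bigg\|\max_{w'\in\mathcal C(w,a)\setminus\{w\}}\frac{|\langle u,v_t(w')\rangle|}{r_t(w,w')}\bigg\|_{\psi_2}\le C\gamma\|u\|,\tag{6}$$

*where an empty maximum is zero.*

*Proof.* In $\mathcal F=\bigoplus_{j\ge0}(\mathbb R^m)^{\otimes j}$, define

$$\varphi(y)=e^{-\|y\|^2/2}\bigoplus_{j\ge0}\frac{y^{\otimes j}}{\sqrt{j!}},\qquad\text{so that}\qquad\langle\varphi(y),\varphi(y')\rangle=e^{-\|y-y'\|^2/2}.$$

Put $\varphi_t(w)=\varphi(2^{t-L}w)$, and let $\mathcal H$ be the finite-dimensional span of these vectors. We can write

$$\varphi_t(w')=\sqrt{1-r_t^2}\,\varphi_t(w)+r_t\,n_t(w,w'),\tag{7}$$

where $n_t(w,w')$ is a unit vector orthogonal to $\varphi_t(w)$. For fixed $t,w$, define a seminorm on $\mathcal H$ by

$$N(U)=\|Z(U,a)\|_{\psi_2},\qquad Z(U,a)=\max_{w'\in\mathcal C(w,a)\setminus\{w\}}|\langle U,n_t(w,w')\rangle|.$$

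**Lipschitz constant of $N$.** The map $\varphi(y)\mapsto\varphi(y-2^{t-L}w)$ preserves inner products, so it extends to a linear isometry from $\mathcal H$ into $\mathcal F$. It sends $n_t(w,w')$ to a multiple of $\bigoplus_{j\ge1}y^{\otimes j}/\sqrt{j!}$, where $y=2^{t-L}(w'-w)\in E_a$.

Identify $\bigoplus_{j\ge1}(\mathbb R^m)^{\otimes j}$ with $\mathbb R^m\otimes\mathcal F$. The image of $n_t(w,w')$ then lies in $E_a\otimes\mathcal F$. Let $U'$ be the component of the image of $U$ in $\mathbb R^m\otimes\mathcal F$. By fact 2,

$$Z(U,a)^2\le\sum_{k=1}^K\langle U',(P_{a,k}\otimes I)U'\rangle=\frac{a^\top\Gamma a}s.$$

Here $\Gamma\succeq0$ is a sum of $K$ partial traces of $U'U'^\top$. It does not depend on $a$, and $\operatorname{tr}\Gamma\le K\|U\|^2$. Diagonalize $\Gamma$, and use (1) together with $\|\langle a,f\rangle\|_{\psi_2}\le C$ for unit $f$. This gives $N(U)\le C\gamma\|U\|$.

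**Gaussian mean of $N$.** Let $U$ be standard Gaussian in $\mathcal H$. For fixed $a$, fact 3 shows that $Z$ is a maximum of at most $(10m)^{\gamma^2m}$ absolute standard Gaussians. Hence $\mathbb E_Ue^{Z^2/\lambda^2}\le2$ for $\lambda^2=C\gamma^2m\log(10m)$.

Put $Y=\mathbb E_ae^{Z^2/\lambda^2}\ge1$. Jensen's inequality gives $\mathbb E_ae^{Z^2/(\lambda^2Y)}\le Y^{1/Y}<2$. Thus $N(U)^2\le\lambda^2Y$, and $\mathbb EN(U)^2\le2\lambda^2$.

**Dimension reduction.** Let $d=\lceil C'm\log(10m)\rceil$ with $C'$ large, and let $\Phi:\mathcal H\to\mathbb R^d$ have independent $\mathcal N(0,1/d)$ entries. For a fixed unit $u$, the vector $\sqrt d\,\Phi^\top u$ is standard Gaussian. Gaussian concentration and the last two steps give $N(\Phi^\top u)\le C\gamma$, except with probability $e^{-4d}$.

Take a union bound over a $1/2$-net of the sphere of size at most $5^d$, and over the at most $e^d$ pairs $(t,w)$. With probability greater than $3/4$, all the seminorms satisfy

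$$N(\Phi^\top u)\le C\gamma\|u\|\quad\text{for every }u.\tag{8}$$

On a fixed plane, the singular values of $\Phi$ lie in $[0.9,1.1]$, except with probability $2e^{-cd}$ [12]. We can therefore choose $\Phi$ that satisfies (8) and has this property on every plane spanned by a pair $\varphi_t(w),\varphi_t(w')$.

Set $v_t(w)=\Phi\varphi_t(w)/\|\Phi\varphi_t(w)\|$. Since $\|\varphi_t(w)-\varphi_t(w')\|\le\sqrt2r_t$, the first distance in (5) is at most $2(1.1/0.9)\sqrt2r_t\le4r_t$. By (7), the distance from $v_t(w')$ to the line through $v_t(w)$ is at least $(0.9/1.1)r_t$. This proves the second part of (5).

Finally, if $u\perp v_t(w)$, then (7) gives $|\langle u,v_t(w')\rangle|\le2r_t|\langle\Phi^\top u,n_t(w,w')\rangle|$. So (6) follows from (8). ∎

### A.3 Estimating a gradient from one sample

Write $\theta=(\theta_1,\dots,\theta_L)\in(\mathbb R^d)^L$. Let $V_w$ be the matrix whose $t$th column is $v_t(w)$, placed in block $t$. Its columns are orthonormal.

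Let $\Lambda$ be the path Laplacian, so that $x^\top\Lambda x=\sum_{t<L}(x_t-x_{t+1})^2$ and $\|\Lambda\|\le4$. Put $c_0=1/4800$, $B_0=I$ and $B_1=I+c_0\Lambda$. For $i\in\{0,1\}$, define the convex functions

$$q^i_w(\theta)=\tfrac12\theta^\top V_wB_iV_w^\top\theta,\qquad F^i_{\mathcal C}(\theta)=\max_{w'\in\mathcal C}q^i_{w'}(\theta).$$

The Moreau envelope of a finite convex function $F$ is $\mathsf MF(\theta)=\min_\vartheta\{F(\vartheta)+\frac12\|\theta-\vartheta\|^2\}$. Its gradient is $1$-Lipschitz, and $\nabla\mathsf MF(\vartheta+f)=f$ whenever $f\in\partial F(\vartheta)$.

**Lemma 2.** *For all fixed $w$, $\theta$ and $i$,*

$$\Big\|\,\|\nabla\mathsf MF^i_{\mathcal C(w,a)}(\theta)-\nabla\mathsf Mq^i_w(\theta)\|\,\Big\|_{\psi_2}\le C\gamma\|\theta\|.$$

*Proof.* We drop the index $i$. Let $\vartheta$ solve $\vartheta+\nabla q_w(\vartheta)=\theta$. This point does not depend on $a$, and $\|\vartheta\|\le\|\theta\|$.

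Write $\vartheta_t=x_tv_t(w)+u_t$ with $u_t\perp v_t(w)$. Let $\xi_t$ be the maximum in (6) for $u=u_t$, and put $\xi^2=\sum_t\xi_t^2$. By (1) and (6), $\|\xi\|_{\psi_2}\le C\gamma\|\theta\|$. It remains to bound the gradient error by $C\xi$.

Let $w'$ maximize $q_{w'}(\vartheta)$ over $\mathcal C(w,a)$. We claim that

$$\|\nabla q_{w'}(\vartheta)-\nabla q_w(\vartheta)\|\le C\xi.\tag{9}$$

We may assume $w'\ne w$. Put $x'=V_{w'}^\top\vartheta$, $R=\operatorname{diag}(r_1,\dots,r_L)$ and $\rho=\|Rx\|$. Then

$$x'_t=\langle v_t(w),v_t(w')\rangle x_t+e_t,\qquad|e_t|\le r_t\xi_t.$$

The second part of (5) gives

$$\|x'\|^2-\|x\|^2\le-\tfrac12\rho^2+2\rho\xi+\xi^2\le-\tfrac14\rho^2+5\xi^2.$$

The first part gives $1-\langle v_t(w),v_t(w')\rangle\le8r_t^2$. Hence $x'-x=Rh$ with $\|h\|\le8\rho+\xi$. Since $\Lambda$ is tridiagonal, (4) gives $\|R\Lambda x\|\le5\rho$. Therefore

$$x'^\top\Lambda x'-x^\top\Lambda x\le10\rho\|h\|+4\|h\|^2\le600(\rho^2+\xi^2).$$

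Because $w\in\mathcal C(w,a)$, the choice of $w'$ now implies

$$0\le x'^\top Bx'-x^\top Bx\le-\tfrac18\rho^2+6\xi^2,$$

so $\rho\le7\xi$. This proves (9), since

$$\|V_{w'}Bx'-V_wBx\|\le\|B\|\,\|h\|+4\|RBx\|\le C\xi.$$

The vector $f=\nabla q_{w'}(\vartheta)$ is a subgradient of $F_{\mathcal C(w,a)}$ at $\vartheta$. Thus $\nabla\mathsf MF_{\mathcal C(w,a)}(\vartheta+f)=f$, while $\nabla\mathsf Mq_w(\theta)=\nabla q_w(\vartheta)$. By (9), these two gradients are within $C\xi$ of each other, and so are the points $\vartheta+f$ and $\theta$. The Lipschitz property of the envelope finishes the proof. ∎

### A.4 The risks and the losses

Let $\widetilde\Lambda=\Lambda(I+c_0\Lambda/2)^{-1}$. Then $\Lambda/2\preceq\widetilde\Lambda\preceq4I$ and $\widetilde\Lambda\mathbf 1=0$. With $x=V_w^\top\theta$, we have $\mathsf Mq^i_w(\theta)=\frac12x^\top B_i(I+B_i)^{-1}x$. Hence

$$\mathsf Mq^1_w(\theta)-\mathsf Mq^0_w(\theta)=\frac{c_0}8x^\top\widetilde\Lambda x.\tag{10}$$

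Define

$$\mathcal R_w(\theta)=\tfrac12\|\theta\|^2+6L^2x^\top\widetilde\Lambda x-\tfrac{\sqrt L}2x_1.$$

Its Hessian lies between $I$ and $(1+48L^2)I$.

**The minimizers.** The unconstrained minimizer is $\theta^*_w=\frac{\sqrt L}2V_wy$, where $(I+12L^2\widetilde\Lambda)y$ is the first standard basis vector. Pairing this equation with $\mathbf 1$ and with $y$ gives $\sum_ty_t=1$ and $6L^2y^\top\Lambda y\le y_1$. The oscillation $\omega=\max_ty_t-\min_ty_t$ therefore satisfies

$$\omega^2\le Ly^\top\Lambda y\le\frac{1/L+\omega}{6L}.$$

Thus $\omega\le1/(2L)$, and every $y_t$ lies in $[1/(2L),3/(2L)]$. In particular $\|\theta^*_w\|\le3/4$, so $\theta_w^*\in\Theta$. Applying (4) and (5) to the last block gives

$$\|\theta^*_w-\theta^*_{w'}\|>\frac1{8\sqrt L}\qquad(w\ne w').\tag{11}$$

**The distributions.** Fix $w_\circ\in\mathcal W$. Under $P_w$, with probability $1-1/(20K)$ the sample is $z=(a,\mathcal C)$, where $\mathcal C=\mathcal C(w,a)$. Its loss is

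$$\mathcal L(\theta;z)=\tfrac12\|\theta\|^2+\frac{48L^2}{c_0}\big(\mathsf MF^1_{\mathcal C}-\mathsf MF^0_{\mathcal C}\big)(\theta)-\tfrac{\sqrt L}2\langle\theta_1,v_1(w_\circ)\rangle.$$

This loss has a $CL^2$-Lipschitz gradient. By (10), Lemma 2 and $\|v_1(w)-v_1(w_\circ)\|\le4\gamma$, its gradient error has $\psi_2$-norm at most $CL^2\gamma$ at each point of the unit ball.

Let $\overline{\mathcal L}_w$ be the average of this loss over $a$. With the remaining probability $1/(20K)$, the sample is $w$ itself, with loss

$$\mathcal L(\cdot;w)=\mathcal R_w+(20K-1)(\mathcal R_w-\overline{\mathcal L}_w).$$

The risk under $P_w$ is now exactly $\mathcal R_w$. Every loss has a $CKL^2$-Lipschitz gradient, and (3) holds with $\beta=CKL^2\gamma$.

### A.5 Completing the proof

Draw $w$ uniformly from $\mathcal W$. With probability at least $0.95$, all $K$ samples are of the first kind. Condition on this event and on $a_1,\dots,a_K$, all of which are independent of $w$.

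Let $\zeta=a_1\otimes\cdots\otimes a_K\in\{\pm1\}^m$. For a fraction $(1-\frac1{10m})^m\ge0.9$ of the tensors $w$, we also have $w+\zeta\in\mathcal W$. By fact 1, the two tensors then produce identical samples.

Call an error of at least $1/(16\sqrt L)$ a failure. By (11), the failure probabilities under $w$ and $w+\zeta$ sum to at least one. Each tensor occurs in at most two such pairs. The overall failure probability is therefore at least $0.95\cdot0.45>2/5$.

The construction uses $Ld\le C_1m\log^2m$ dimensions. Choose

$$s=\Big\lfloor\big(p/(C_1\log^2p)\big)^{1/K}\Big\rfloor,$$

which is at least $2$ under the hypotheses. Unused coordinates enter the loss only through $\frac12\|\theta\|^2$. We have $K,L\le C\log p$, $\beta\ge p^{-1/2}$ and $\sqrt s\ge cp^{1/(2K)}/\log p$. Hence

$$\frac1{16\sqrt L}\ge\frac{c\sqrt s}{K^{3/2}L^{5/2}}\,\beta\ge\frac{c\,p^{1/(2K)}}{\log^5p}\,\beta.\qquad∎$$

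## Appendix B. Proof of Theorem 2

Take $\tau_\ell=1$, and write $\mathcal E(\rho)=\int(\mathcal R-\mathcal R(\theta^*))\,d\rho$. Strong convexity gives $\int\|\theta-\theta^*\|^2d\rho\le2\mathcal E(\rho)$.

**Lemma 3.** *Let $\rho^+=\mathsf U(\pi,\nabla\mathcal R,H)$. For every distribution $\rho$ on $\Theta$ and every measurable field $h$,*

$$\mathcal E(\rho^+)\le\mathcal E(\rho)+\frac{\mathrm{KL}(\rho\|\pi)}H+\beta^2,\tag{12}$$

$$\mathrm{KL}\big(\rho^+\,\|\,\mathsf U(\pi,h,H)\big)\le\frac H2\int\|h-\nabla\mathcal R\|^2d\rho^+.\tag{13}$$

*Proof.* Run the update with the exact gradient, and put $z_j=\theta^j-\nabla\mathcal R(\theta^j)$. Let $\phi$ be the $\mathcal N(0,\varsigma^2I)$ density, and let $f_j=\phi*\mu_j$. The normalizing constants telescope, so Jensen's inequality gives

$$\sum_j\log f_j(Y_j)=\log\int\prod_j\phi(Y_j-\vartheta)\,\pi(d\vartheta)\ge\int\sum_j\log\phi(Y_j-\vartheta)\,\rho(d\vartheta)-\mathrm{KL}(\rho\|\pi).$$

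Subtract both sides from $\sum_j\log\phi(Y_j-z_j)$ and take expectations:

$$\mathbb E\sum_j\mathrm{KL}\big(\mathcal N(z_j,\varsigma^2I)\,\|\,f_j\big)\le\mathbb E\sum_j\int\frac{\|z_j-\vartheta\|^2}{2\varsigma^2}\rho(d\vartheta)+\mathrm{KL}(\rho\|\pi).\tag{14}$$

By Hoeffding's lemma, $\log\int e^{\langle u,y-\theta^j\rangle}f_j(y)\,dy\le\frac12(\varsigma^2+D^2)\|u\|^2$. The variational formula for relative entropy, applied to linear functions, then gives

$$\mathrm{KL}\big(\mathcal N(z_j,\varsigma^2I)\,\|\,f_j\big)\ge\frac{\|z_j-\theta^j\|^2}{2(\varsigma^2+D^2)}\ge\frac{\|z_j-\theta^j\|^2}{2\varsigma^2}-\frac{G^2D^2}{2\varsigma^4}.$$

Strong convexity gives

$$\|z_j-\theta^j\|^2-\|z_j-\vartheta\|^2=2\langle\nabla\mathcal R(\theta^j),\theta^j-\vartheta\rangle-\|\theta^j-\vartheta\|^2\ge2\big(\mathcal R(\theta^j)-\mathcal R(\vartheta)\big).$$

Substitute these two bounds into (14) and divide by $H=J/\varsigma^2$. Since $G^2D^2/\varsigma^2\le\beta^2$, we obtain (12).

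For (13), note that $\theta^j$ is the same function of $Y_1,\dots,Y_{j-1}$ under either field. By the chain rule, the relative entropy between the two laws of $(Y_1,\dots,Y_J)$ is

$$\frac1{2\varsigma^2}\sum_j\mathbb E\|h(\theta^j)-\nabla\mathcal R(\theta^j)\|^2,$$

with the expectation taken under the exact-gradient process. Data processing gives (13). ∎

We now prove the theorem. Let $\rho_0$ be uniform on $\theta^*+(\Theta-\theta^*)/(e+GD/\beta^2)$. Then $\mathcal E(\rho_0)\le\beta^2$ and $\mathrm{KL}(\rho_0\|\pi_0)\le M^K/50$. For $k\ge1$, let

$$\rho_k=\mathsf U(\pi_{k-1},\nabla\mathcal R,H_k).$$

This distribution is independent of the $k$th batch, so the pointwise bound (2) can be integrated against it.

Put $e_k=\mathbb E\,\mathcal E(\rho_k)$ and $I_k=\mathbb E\,\mathrm{KL}(\rho_k\|\pi_k)$. Lemma 3 gives

$$e_k\le e_{k-1}+\frac{I_{k-1}}{H_k}+\beta^2,\qquad I_k\le\frac{H_k}2(\beta^2+2\alpha^2e_k).$$

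We claim that $e_k\le(1+2kM)\beta^2$ and $I_k\le M^{K-k}/50$. Both hold for $k=0$. If they hold for $k-1$, then $I_{k-1}/H_k\le M\beta^2$, which proves the bound on $e_k$. In turn, $2\alpha^2e_k\le6KM\alpha^2\beta^2\le\beta^2$, which proves the bound on $I_k$.

Thus $I_K\le1/50$. By Pinsker's and Jensen's inequalities, the expected total variation distance between $\rho_K$ and $\pi_K$ is at most $0.1$. A draw from $\rho_K$ has mean squared error at most $6KM\beta^2$, so its error exceeds $8\sqrt{KM}\beta$ with probability less than $0.1$. Adding the two probabilities proves the theorem. ∎

## Appendix C. Proofs of Corollaries 1 and 2

Use $K_0$ batches of size $\tilde n=\lfloor n/K_0\rfloor\ge n/(2K_0)$. Whenever $\beta^2\ge\sigma^2/n$, we have $M\le e$, and Theorem 2 gives error at most $8\sqrt{eK_0}\,\beta/\tau_\ell$.

For Corollary 1, the batch mean satisfies (2) with $\alpha=0$ and $\beta^2=2K_0\sigma^2/n$.

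For Corollary 2, we use [17, Proposition 1.5]. Suppose at most an $\epsilon'$ fraction of $\tilde n$ independent samples with covariance $\Sigma$ is replaced, and $\epsilon'+\log(1/\delta)/\tilde n\le c$. That result gives a mean estimator whose squared error is, with probability at least $1-\delta$, at most

$$C\Big(\frac{\operatorname{tr}\Sigma}{\tilde n}+\|\Sigma\|\Big(\epsilon'+\frac{\log(1/\delta)}{\tilde n}\Big)\Big).$$

Take $\delta=e^{-\ell_0}$ and $\epsilon'=2\epsilon+C\ell_0/\tilde n$. By Bernstein's inequality, the fraction of outliers in a batch exceeds $\epsilon'$ with probability at most $\delta$. Project the estimate onto the ball of radius $G$. The two failure events then add at most $8G^2\delta\le8\nu^2/n$ to the mean squared error. So (2) holds with $\alpha=0$ and

$$\beta^2=C\big(\epsilon\nu^2+K_0(\sigma^2+\nu^2\ell_0)/n\big).\qquad∎$$

## Appendix D. Proof of Proposition 1

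Here constants may depend on $b$ and $q$. All asymptotic bounds hold on a single event whose probability tends to one.

**The geometric median.** Near a configuration of $b\ge3$ orthonormal vectors, the geometric median is unique and smooth, by the implicit function theorem. Its continuity bounds do not depend on $p$, because two configurations span at most $2b$ dimensions.

For orthogonal vectors of lengths $l_j$, the coordinates $y_j$ of the median satisfy

$$y_j=\frac{l_j/d_j}{\sum_i1/d_i},\qquad d_j^2=l_j^2-2l_jy_j+\|y\|^2.$$

Take $l_j=1+\varepsilon_j$ with $\sum_j\varepsilon_j=0$. By symmetry, $y_j=(1+\chi\varepsilon_j)/b$ to first order, for some scalar $\chi$. Differentiating the displayed equations gives $\chi=\chi/(b-1)$, so $\chi=0$. Thus, if the lengths agree within a factor $1+\eta$ for small $\eta$, the coordinates of the median agree within a factor $1+O(\eta^2)$.

**The model.** Let $\ell=\lceil p^q\rceil$ be the block size, and put $A=\sqrt{\ell/\log p}$. Take $x=\varrho\,\xi$, where $\xi$ is standard Gaussian and $\varrho$ is independent of it. Set $\varrho^2=A$ with probability $A^{-2}$, and $\varrho^2=A/(A+1)$ otherwise. Then $\mathbb E\varrho^2=1$ and $\mathbb E\varrho^4\le2$, which gives the moment conditions.

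Call a sample heavy if $\varrho^2=A$, and light otherwise. Each block has $(1+o(1))\log p$ heavy samples. The vectors $\xi/\sqrt p$ of all heavy samples have Gram matrix $I+o(1)$. The light samples contribute $O(1)$ in norm to each block's second-moment matrix $\widehat\Sigma_j$.

Orthonormalizing the heavy vectors therefore gives mutually orthogonal projections $P_j$ such that

$$\widehat\Sigma_j=\lambda(P_j+o(1)),\qquad\lambda=Ap/\ell\to\infty.\tag{15}$$

The error $\Delta^t=\theta^t-\theta^*$ follows $\Delta^{t+1}=\Delta^t-\operatorname{med}_j(\widehat\Sigma_j\Delta^t)$.

**The first step.** By scaling, assume $\|\Delta^0\|=1$. The component of $(\widehat\Sigma_j-I)\Delta^0$ along $\Delta^0$ is $o(\sqrt{p/\ell})$. Split the remaining component into its heavy and light parts.

Conditional on all the scalars $\varrho$ and $\langle\xi,\Delta^0\rangle$, these $2b$ parts are independent spherical Gaussians in $(\Delta^0)^\perp$, each with coordinate variance $(1+o(1))/\ell$. They are therefore asymptotically orthogonal and of equal length. The $j$th heavy part lies asymptotically in the range of $P_j$. The light parts are asymptotically orthogonal to all these ranges, whose total dimension is $O(\log p)$.

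By translation equivariance and continuity of the median, $-\Delta^1$ is asymptotically the sum of the $2b$ parts divided by $b$. Hence $\|P_j\Delta^1\|=(1+o(1))\|\Delta^1\|/\sqrt{2b}$ for every $j$.

**Divergence.** For a small fixed $\eta$, the nonzero vector $\Delta^1$ thus lies in the cone

$$\mathcal K=\Big\{\Delta:\ \min_j\|P_j\Delta\|\ge\frac{\|\Delta\|}{2\sqrt b},\quad\max_j\|P_j\Delta\|\le(1+\eta)\min_j\|P_j\Delta\|\Big\}.$$

By (15), uniformly over $\Delta\in\mathcal K$, the next error is

$$-\lambda\big(\operatorname{med}_j(P_j\Delta)+o(1)\|\Delta\|\big).$$

This median lies in the sum of the ranges of the $P_j$ and has norm at least $c\|\Delta\|$. Its $b$ components have lengths that agree within a factor $1+O(\eta^2)$. So the next error again lies in $\mathcal K$, and for large $p$ its norm is at least $2\|\Delta\|$. Induction completes the proof. ∎
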